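# The critical exponent of $\ell^p$ minimization for the permutation problem in sparse filter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain methods for convolutive source separation recover the mixing filters only up to a permutation in each frequency bin. For filters of prime length $L$, minimizing the $\ell^0$ pseudo-norm is known to remove this ambiguity up to a number of taps proportional to $L$. Algorithms, however, minimize an $\ell^p$ quasi-norm with $p>0$. We ask how many taps such a criterion can guarantee, and find that the answer is $1/(2p)$ to within one tap, however large $L$ is. For $p\le 1/(2k)$, the criterion identifies all $k$-sparse filters, for any number of sources and all large prime lengths. For $k\ge2$ and $1/(2k-1)<p<2$, it can strictly prefer wrong permutations at every large length. When the filters of a channel share a support of size $K\geq2$, the critical exponent is exactly $1/K$.

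**Keywords:** sparse filter, permutation ambiguity, $\ell^p$ minimization, order of contact, almost periodic function.

## 1 Introduction

A convolutive mixture becomes a family of instantaneous mixtures after a Fourier transform. Each of them can be solved separately, but the sources then come out in an unknown order at each frequency. When the mixing filters consist of a few echoes, one can try to restore the order by making the filters as sparse as possible in time.

Benichoux, Sudhakar, Bimbot and Gribonval [1] proved that this is well posed when sparsity is measured by the $\ell^0$ pseudo-norm. They also observed that a descent algorithm cannot use this criterion, which takes its maximal value for most permutations. Their algorithm therefore uses $\ell^p$ with $p>0$.

This paper asks how much of the $\ell^0$ guarantee survives for a fixed $p>0$ as the length grows. We show that only a bounded number of taps can be guaranteed, and we determine this number to within one.

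### 1.1 Problem formulation and notations

Let $\mathbf A=(a_{ij})$ be an $M\times N$ matrix of filters $a_{ij}\in\mathbb C^L$, $L\ge2$, where $i$ indexes the channels and $j$ the sources. A *tap* is a nonzero coefficient, and a filter is *$k$-sparse* if it has at most $k$ taps. We write $e(s)=\exp(2\pi\mathrm i s)$ and
$$\mathbf Fu[\omega]=\sum_{t \bmod L}u[t]\,e(\omega t/L),\qquad \|\mathbf A\|_p^p=\sum_{i,j,t}|a_{ij}[t]|^p .$$
The total number of taps is $\|\mathbf A\|_0$.

As in [1], the scaling ambiguity is assumed to be solved. A *rearrangement* of $\mathbf A$ is a matrix $\tilde{\mathbf A}$ with
$$\mathbf F\tilde a_{ij}[\omega]=\mathbf Fa_{i\sigma_\omega(j)}[\omega]$$
for some permutations $\sigma_0,\dots,\sigma_{L-1}\in\mathfrak S_N$. A global permutation $\tau$ gives the rearrangement $\mathbf A_\tau=(a_{i\tau(j)})$. We call $\mathbf A$ *$\ell^p$-identifiable* if $\|\tilde{\mathbf A}\|_p>\|\mathbf A\|_p$ for every rearrangement not of this form.

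### 1.2 Known guarantees

By [1, Theorem 2], a matrix of $k$-sparse filters of prime length is $\ell^0$-identifiable when $k\le\alpha(N)L$. Here $\alpha(N)=2/(N(N+2))$ for even $N$, and $\alpha(N)=2/(N+1)^2$ for odd $N$.

For $0<p\le1$, [1, Theorem 1] shows that no rearrangement lowers the norm if the filters of each channel have disjoint supports. The counter-examples of [1] concern even lengths and are ties. The authors mention the restriction $p=0$ as one that might be relaxed, but do not pursue it.

Koka, Tsakiris, Muma and Béjar Haro [2, 3] later studied samples shuffled across signals. In our notation, [3] proves uniqueness from $NK$ samples under a rank condition, where $K$ bounds the size of the union of any two supports. The competing signals there lie in low-dimensional subspaces. An $\ell^p$ criterion must also reject competitors that have full support but decay quickly. We know of no earlier guarantee for the permutation problem with a fixed $p>0$ and overlapping supports.

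### 1.3 Main results

For $k$-sparse filters of large prime length, every $p\le1/(2k)$ gives identifiability (Theorem 1). For $k\ge2$, no exponent in $(1/(2k-1),2)$ guarantees it (Theorem 2). The threshold is governed by the order to which two sparse frequency responses can be tangent. We do not settle the exponents between $1/(2k)$ and $1/(2k-1)$.

### 1.4 Structure of the paper

Section 2 states the theorems and Section 3 presents the ingredients of their proofs. Section 4 examines the roles of the supports, the number of sources, the length and the coefficients. The remaining proofs are in the appendices.

## 2 Theoretical guarantees

Our first result gives identifiability with a quantitative margin.

**Theorem 1.** *For all integers $N,k,K\ge1$ there is $q_0=q_0(N,k,K)$ with the following property. Suppose that every prime factor of $L$ exceeds $q_0$, and that the $M\times N$ matrix $\mathbf A$ satisfies*
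$$\|a_{ij}\|_0\le k,\qquad \|a_{ij}-a_{ij'}\|_0\le K\qquad\text{for all } i,j,j'.$$
*Then for every rearrangement $\tilde{\mathbf A}$ there is a global permutation $\tau$ such that, for all $0<p\le1/K$,*
$$\|\tilde{\mathbf A}\|_p^p\ \ge\ \|\mathbf A\|_p^p+\tfrac12\|\tilde{\mathbf A}-\mathbf A_\tau\|_p^p. \tag{1}$$

One can always take $K=2k$. The exponent depends on neither $M$ nor $N$. Our second result shows that it can hardly be raised.

**Theorem 2.** *Let $k\ge2$ and $1/(2k-1)<p<2$. There is $N$ such that, for every sufficiently large $L$, some $1\times N$ matrix $\mathbf A$ of $k$-sparse filters has a rearrangement with $\|\tilde{\mathbf A}\|_p<\|\mathbf A\|_p$. All the filters of $\mathbf A$ have a tap at $t=0$.*

Counter-examples extend to larger $M$ and $N$ by repeating the row and adding zero columns. For large prime $L$ they are $\ell^0$-identifiable by [1], so the failure is due to the criterion.

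If the filters of each channel have a tap at a common delay, Theorem 1 applies with $K=2k-1$ and the two theorems match exactly. In general they determine the following quantity to within one.

**Definition 1.** The *guaranteed sparsity* $k^*(p)$ is the supremum of the integers $k$ with this property: for each $N$ and all sufficiently large primes $L$, every matrix of $k$-sparse filters with $N$ columns is $\ell^p$-identifiable.

**Corollary 1.** *For $1/3<p<2$ we have $k^*(p)=1$. For $0<p\le1/3$,*
$$\Big\lfloor\frac1{2p}\Big\rfloor\le k^*(p)\le\Big\lfloor\frac1{2p}+\frac12\Big\rfloor .$$

By comparison, [1] gives $k^*(0)=\infty$. At $p=2$ all rearrangements have the same norm.

## 3 Main elements of the proofs

A rearranged response follows one true response and then another. If the two are tangent to order $m$ at the switch, its coefficients decay like $|t|^{-m-1}$. This tail lies in $\ell^p$ only when $p(m+1)>1$. The link between a wrong association of frequency bins and a loss of smoothness is familiar, see [5, 6].

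For Theorem 1 we must make this argument uniform over supports and amplitudes that vary with $L$. For Theorem 2 we must make the tails cost less than the switches gain.

### 3.1 Reduction to a single filter

By [1, Corollary 1], there is a global permutation $\tau$ such that, for every $j$,
$$\sharp\{\omega:\sigma_\omega(j)=\tau(j)\}\ge2\alpha(N)L\ge 4L/(N+1)^2. \tag{2}$$
Fix $i,j$ and put $u=\tilde a_{ij}-a_{i\tau(j)}$. For $p\le1$, the quasi-triangle inequality on the support of $a_{i\tau(j)}$ gives
$$\|\tilde a_{ij}\|_p^p\ge\|a_{i\tau(j)}\|_p^p+\|u\|_p^p-2k\|u\|_\infty^p. \tag{3}$$
This is the usual null space argument [4]. It remains to show that $u$ is spread out.

### 3.2 An uncertainty principle for selections

**Lemma 1.** *Given integers $N,K\ge1$ and reals $\delta,C>0$, there is $q_0$ such that the following holds when all prime factors of $L$ exceed $q_0$. Let $d_1,\dots,d_N\in\mathbb C^L$ have $K$-sparse pairwise differences, one of the $d_n$ being zero. Suppose that*
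$$\mathbf Fu[\omega]\in\{\mathbf Fd_1[\omega],\dots,\mathbf Fd_N[\omega]\}\quad\text{for all }\omega,$$
*and that $\mathbf Fu$ has at least $\delta L$ zeros. Then $\|u\|_p^p\ge C\|u\|_\infty^p$ for all $0<p\le1/K$.*

Apply the lemma with $d_n=a_{in}-a_{i\tau(j)}$, $\delta=4/(N+1)^2$ and $C=4k$. Summing (3) over $i,j$ then proves Theorem 1.

### 3.3 Counter-examples from periodic functions

For a periodic function $G$, we write $\|G\|_p$ for the $\ell^p$ quasi-norm of its *Fourier coefficients*.

**Lemma 2.** *Let $G_1,\dots,G_N$ be trigonometric polynomials with at most $k$ terms. Let $\tilde G_1,\dots,\tilde G_N$ be absolutely convergent Fourier series, all $2N$ functions having a common period $T$. Suppose that at every point the two lists of values agree up to order, and that*
$$\sum_j\|\tilde G_j\|_p^p<\sum_j\|G_j\|_p^p .$$
*Then, for all large $L$, some $1\times N$ matrix of $k$-sparse filters has a rearrangement of strictly smaller $\ell^p$ norm.*

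In our main constructions the $\tilde G_j$ switch very often, in the manner of Schoenberg's exponential Euler splines [7]. The switching averages out one large tap and creates only a small tail.

For Theorem 2, these fast-switching functions do not use up the graphs of a finite family of responses. We take their translates over a large box, as in a Følner argument. We then complete the family with a small proportion of functions of long period.

## 4 Discussion

### 4.1 Is the exponent $1/K$ exact?

It is exact for every $K\geq2$, even for filters with a common support.

**Proposition 1.** *Let $K\ge2$, $N\ge3$ and $L\ge2KN$. There is a $1\times N$ matrix $\mathbf A$ of filters with a common support of size $K$, and a rearrangement $\tilde{\mathbf A}$, such that $\|\tilde{\mathbf A}\|_p<\|\mathbf A\|_p$ in both of the following cases:*

*(a) $1/K<p<2$, $N\ge N_0(K,p)$, and $L$ is sufficiently large;*

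*(b) $p=1/K$ and $L\le\exp(c_KN^{1/K})$, where $c_K>0$ depends only on $K$.*

### 4.2 Does a small number of sources help?

The examples above use many sources and complex taps. Restricting to two sources and real taps gains at most a constant factor.

**Proposition 2.** *For all large $L$, there is a $1\times2$ matrix of real $k$-sparse filters with a rearrangement of strictly smaller $\ell^p$ norm, where*

*(a) $k=2\lceil3/p\rceil+3$ if $0<p\le1$;*

*(b) $k=3$ if $1<p<2$.*

*In case (b), the failure persists in a neighbourhood of the six tap values that does not depend on $L$.*

### 4.3 How long must the filters be?

Lemma 1 is proved by compactness and gives no value for $q_0$. Proposition 1(b) shows that $q_0(N,K,K)$ must grow at least like $\exp(cN^{1/K})$, with $c=c(K)>0$. An explicit length is available if the exponent is lowered by a factor of order $\log N$.

**Proposition 3.** *If $L>(N+1)^{8k}$ is prime and $0<p\le1/(8k\log_2(4N+4))$, every $M\times N$ matrix of $k$-sparse filters is $\ell^p$-identifiable.*

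### 4.4 What about typical coefficients?

For one fixed matrix, the actual order of contact can replace its worst-case value.

**Proposition 4.** *Fix a matrix of finitely supported filters, padded with zeros to length $L$. Suppose that no nonzero polynomial $\sum_t(a_{ij}[t]-a_{ij'}[t])z^t$ has a zero of order greater than $m$ on $|z|=1$. Then, for all large primes $L$, the conclusion (1) holds for $0<p\le1/(m+1)$.*

For prescribed supports, almost every choice of complex taps gives $m=0$. Indeed, once all coefficients of such a polynomial but one are fixed, a zero on the circle confines the last one to a curve. Almost every fixed matrix is therefore identified, at large prime lengths, by every $p\le1$. By Proposition 2(b), this statement is false for every $p\in(1,2)$.

## 5 Conclusions

The $\ell^0$ guarantee for the permutation problem grows with the filter length, whereas the $\ell^p$ guarantee stops at about $1/(2p)$ taps. In particular, the good performance reported in [1] near $p=2$ cannot be explained by a worst-case sparsity bound. It must reflect the random model used in the simulations.

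Three questions remain: the exponents in $(1/(2k),1/(2k-1)]$, an effective value of $q_0$, and the sharp constant for a fixed number of sources or for real filters.

## Appendix A. Proof of Lemma 1 and Proposition 4

We use standard facts on almost periodic functions [8, Chapter VI]. Such a function has a mean value $\mathcal M$ over $\mathbb R$ and satisfies Parseval's identity. If it is nonnegative with mean zero, it vanishes identically.

Put $\chi(z)=\max(0,1-|z|)$. A nonzero exponential polynomial $E$ with real frequencies satisfies
$$\lim_{\varepsilon\to0}\mathcal M\,\chi(E/\varepsilon)=0. \tag{4}$$
To see this, write $E(x)=P(e(\eta_1x),\dots,e(\eta_dx))$, with $P$ a Laurent polynomial and the $\eta_l$ rationally independent. By the Kronecker–Weyl theorem, the limit is the Haar measure of the zero set of $P$ on the torus, which is zero.

### A.1 Proof of Lemma 1

When $\|u\|_\infty=1$, the quantity $\|u\|_p^p$ is nonincreasing in $p$, so we take $p=1/K$. Suppose the lemma fails. Then there are data $u^\nu,d_n^\nu$ of lengths $L_\nu$, whose least prime factors tend to infinity, with
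$$\|u^\nu\|_\infty=1,\qquad\|u^\nu\|_p^p\le C.$$
We pass to subsequences freely.

**Step 1: limit of the coefficients.** Let $S=NK$. List the residues modulo $L_\nu$ as $t_1^\nu,t_2^\nu,\dots$, so that the first $S$ contain the supports of all the $d_n^\nu$ and $|u^\nu|$ is nonincreasing along the others. We identify vectors with their coefficient sequences in this order, padded with zeros.

We have $|u^\nu[t^\nu_{S+r}]|\le(C/r)^{1/p}$, which is square summable. So we may assume that $u^\nu$ converges in $\ell^2$ to a sequence $c$. It satisfies $\|c\|_\infty=1$ and $\|c\|_p^p\le C$.

For each $n$, we may also assume one of two things. Either $d_n^\nu$ converges, and we call $n$ *bounded*. Or $\|d_n^\nu\|_2\to\infty$ and $d_n^\nu/\|d_n^\nu\|_2$ converges. Since one of the vectors is zero, some index is bounded.

**Step 2: limit of the delays.** By a diagonal extraction, for each finitely supported integer sequence $(m_r)$, the congruence $\sum m_rt_r^\nu\equiv0 \pmod{L_\nu}$ is eventually true or eventually false. The sequences for which it is eventually true form a subgroup $\Lambda$.

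Any fixed nonzero integer is eventually invertible modulo $L_\nu$, so the quotient by $\Lambda$ is torsion-free. Being countable, it embeds in $\mathbb R$. This gives distinct reals $\xi_r$ with
$$\sum m_r\xi_r=0\iff(m_r)\in\Lambda. \tag{5}$$

Suppose that vectors $v_1^\nu,\dots,v_J^\nu$ converge in $\ell^2$ to summable sequences $(v_{j,r})_r$, and put $V_j(x)=\sum_rv_{j,r}e(\xi_rx)$. Then, for every bounded Lipschitz function $\Phi$,
$$\frac1{L_\nu}\sum_\omega\Phi(\mathbf Fv_1^\nu[\omega],\dots,\mathbf Fv_J^\nu[\omega])\longrightarrow\mathcal M\,\Phi(V_1,\dots,V_J). \tag{6}$$
Indeed, consider first fixed finitely supported sequences. If $\Phi$ is a polynomial in the variables and their conjugates, the two sides are eventually equal by (5). The Stone–Weierstrass theorem extends the limit to continuous $\Phi$. In general, Parseval's identity bounds the truncation error on each side by a constant times the $\ell^2$ error.

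**Step 3: the limit is a selection.** Let $U(x)=\sum_r c_re(\xi_rx)$, which is not identically zero. For bounded $n$, let $D_n$ be the exponential polynomial attached to the limit of $d_n^\nu$.

Let $n$ be unbounded. At a frequency where $\mathbf Fu^\nu=\mathbf Fd_n^\nu$, we have
$$|\mathbf Fd_n^\nu|/\|d_n^\nu\|_2\le C^{1/p}/\|d_n^\nu\|_2\to0 .$$
By (6) and (4), the proportion of such frequencies tends to zero. Applying (6) again, the almost periodic function $\min(1,\min_{n\text{ bounded}}|U-D_n|)$ has mean zero. Hence
$$U(x)\in\{D_n(x):n\text{ bounded}\}\qquad\text{for every }x\in\mathbb R .$$
Moreover, (6) gives $\mathcal M\chi(U/\varepsilon)\ge\delta$ for every $\varepsilon>0$. By (4), $U$ is not an exponential polynomial.

**Step 4: a switch is impossible.** The $D_n$ are entire functions, so the points where two distinct ones meet form a locally finite set. On each complementary interval, the continuous function $U$ equals a single $D_n$. Since $U$ is not one of the $D_n$, there is a point $x_0$ with $U=D_n$ just to its left and $U=D_{n'}$ just to its right, where $E=D_{n'}-D_n\neq0$.

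As a limit of $K$-sparse vectors, $E$ has at most $K$ terms. By the Vandermonde determinant, its order of vanishing $m$ at $x_0$ is at most $K-1$.

Let $\psi$ be smooth, equal to $1$ near $x_0$, and supported close enough to $x_0$. Then $W=\psi\,(U-D_n)$ equals $\psi E\,\mathbf 1_{x>x_0}$. Integration by parts gives, for its Fourier transform on $\mathbb R$,
$$|\widehat W(\xi)|=|E^{(m)}(x_0)|\,|2\pi\xi|^{-m-1}+O(|\xi|^{-m-2}).$$
Since $p(m+1)\le1$, we get $\int|\widehat W|^p=\infty$.

On the other hand, $U-D_n=\sum_r c'_re(\xi_rx)$ with $c'\in\ell^p$. Thus $\widehat W(\xi)=\sum_r c_r'\widehat\psi(\xi-\xi_r)$, and
$$\int|\widehat W|^p\le\|c'\|_p^p\int|\widehat\psi|^p<\infty .$$
This is a contradiction. ∎

### A.2 Proof of Proposition 4

By (2) and (3), it suffices to prove the conclusion of Lemma 1 for the fixed vectors $d_n=a_{in}-a_{i\tau(j)}$, with $p=1/(m+1)$. Argue as above. After normalizing $u^\nu$ we have $d_n^\nu=\lambda_\nu d_n$ for scalars $\lambda_\nu>0$. We can take the first $S$ delays to be fixed integers $t_r$ covering the supports.

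Steps 1–3 apply unchanged, since they use only $p\le1$. By (5), there is $\kappa\ne0$ with $\xi_r=\kappa t_r$ for $r\le S$. The function $E$ of Step 4 is therefore a nonzero multiple of $\sum_t(d_{n'}[t]-d_n[t])e(\kappa tx)$. It vanishes to order at most $m$, and the same contradiction follows. ∎

## Appendix B. Proof of Lemma 2 and Proposition 1

### B.1 Proof of Lemma 2

Define $\mathbf Fa_j[\omega]=G_j(\omega T/L)$ and $\mathbf F\tilde a_j[\omega]=\tilde G_j(\omega T/L)$. Then $\tilde{\mathbf A}$ is a rearrangement of $\mathbf A$, and each filter is a sequence of Fourier coefficients folded modulo $L$.

For large $L$, folding merges no terms of $G_j$. For $p\le1$ it cannot increase $\|\tilde G_j\|_p$. For $p>1$, absolute convergence gives $\|\tilde a_j\|_p\to\|\tilde G_j\|_p$. ∎

### B.2 Interpolation and decay

We use two elementary facts.

**(I)** For distinct nonzero reals $\xi_1,\dots,\xi_r$, the Lagrange weights $\gamma_j=\prod_{l\ne j}\xi_l/(\xi_l-\xi_j)$ satisfy
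$$\sum_j\gamma_je(\xi_js)=1+O(s^r)\qquad(s\to0).$$
Suppose that $\xi_1=1/n$ and that the other nodes tend to distinct nonzero limits as $n\to\infty$. Then $\gamma_1=1+O(1/n)$ and the other weights are $O(1/n)$.

**(D)** Let $g\in C^{r-1}(\mathbb R)$ be smooth on each interval $[l,l+1]$, $l\in\mathbb Z$, with derivatives of orders $0,\dots,r+1$ bounded there by $\eta$. Suppose that $g(s+2)=e(2\xi)g(s)$, with $|\xi|\le1/4$. Then
$$g(s)=\sum_{\ell\in\mathbb Z}c_\ell\, e((\xi+\ell/2)s),\qquad|c_\ell|\le C_r\,\eta\,(1+|\ell|)^{-r-1}.$$
This follows from $r+1$ integrations by parts applied to the $2$-periodic function $e(-\xi s)g(s)$.

Below, $\mu_n$ is the group of $n$-th roots of unity.

### B.3 Proof of Proposition 1

Let $\zeta=e(1/N)$. Let $f$ be the sum in (I) for the nodes $j+1/N$, $0\le j\le K-2$. Then $f(s+1)=\zeta f(s)$ and $f(s)=1+O(s^{K-1})$. The weight of the node $1/N$ is at least $1$. The $N$ functions
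$$G_x=x+\bar xf,\qquad x\in\mu_N,$$
have the same $K$ frequencies, and $\|G_x\|_p^p\ge2$. For $r\in\mathbb Z$, set
$$\tilde G_x=G_{\zeta^rx}\ \text{ on }[2r,2r+1],\qquad\tilde G_x=G_{\zeta^{r+1}\bar x}\ \text{ on }[2r+1,2r+2].$$
On each unit interval, the $\tilde G_x$ are a permutation of the $G_x$.

At an integer $l$ we have $G_x(l+s)=x+\zeta^l\bar x+O(s^{K-1})$. This expansion is invariant under $x\mapsto\zeta^l\bar x$, which is exactly the switch made at $l$. Hence $\tilde G_x\in C^{K-2}$. Also $\tilde G_x(s+2)=\zeta\tilde G_x(s)$.

By (I), the function
$$g_x(s)=\tilde G_x(s)-(x+\bar x)\,e(s/2N)$$
satisfies the hypotheses of (D) with $r=K-1$ and $\eta=O(1/N)$. Its coefficients are therefore $O(N^{-1}(1+|\ell|)^{-K})$. Moreover, for $p<2$,
$$\frac1N\sum_x|x+\bar x|^p\le\Big(\frac1N\sum_x|x+\bar x|^2\Big)^{p/2}=2^{p/2}<2 .$$
If $Kp>1$, it follows that $\frac1N\sum_x\|\tilde G_x\|_p^p\le2^{p/2}+o(1)$ as $N\to\infty$. Lemma 2, with $T=2N$, gives (a).

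For (b), use the same sampling. The taps of $\mathbf A$ lie in $[0,2KN)$, so they stay distinct. The $\ell$-th coefficient of $g_x$ sits at delay $1+N\ell$. Summing over each class of $\ell$ modulo $L$ preserves the bound $O(N^{-1}(1+|\ell|)^{-K})$ for $|\ell|\le L/2$, because $K\ge2$. Further folding cannot increase the norm. For $p=1/K$ we obtain
$$\tfrac1N\|\tilde{\mathbf A}\|_p^p\le2^{p/2}+C_KN^{-1/K}\log L ,$$
which is below $2$ in the stated range. ∎

## Appendix C. Proof of Theorem 2

For $p>1/2$, use Proposition 1(a) with $K=2$. From now on, $1/(2k-1)<p\le1/2$.

Write $\|G\|_*^p$ for $\|G\|_p^p$ with the constant term omitted. It suffices to satisfy the hypotheses of Lemma 2 with $\|\cdot\|_*$ in place of $\|\cdot\|_p$, using polynomials $G_j$ with $k-1$ nonconstant terms. Indeed, we may then add a large constant $X$ to all $2N$ functions. Since $p<1$, we have $|X+x|^p-|X+x'|^p\to0$ as $X\to\infty$. The constant terms thus have a vanishing effect on the difference of the two sums.

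### C.1 Two families of responses

Let $n=2b+1$ be large, and apply (I) to the $2k-2$ nodes
$$j+1/n\quad\text{and}\quad j+b/n,\qquad0\le j\le k-2 .$$
Let $f_1$ be the part of the sum carried by the first group of nodes, and $-f_2$ the part carried by the second. Each has $k-1$ terms, none of them constant, and
$$f_1(s)-f_2(s)=1+O(s^{2k-2}). \tag{7}$$
All coefficients of $f_1(s)-e(s/n)$ and of $f_2$ are $O(1/n)$.

Put $\rho=e((b+1)/n)=-e(1/2n)$, a primitive $n$-th root of unity. Then $f_\epsilon(s+1)=\zeta_\epsilon f_\epsilon(s)$, where $\zeta_1=\rho^2$ and $\zeta_2=\rho^{-1}$. Each $\zeta_\epsilon$ generates $\mu_n$.

### C.2 Orbits and balanced families

Let $\mathcal G$ be the graph on $\mathbb C\times\{1,2\}$ in which, for each $y\in\mu_n$, an edge *labelled $y$* joins $(x,1)$ to $(x+y,2)$. Each vertex has one edge of each label.

A *state* is a triple $(x,y,\epsilon)\in\mathbb C\times\mu_n\times\{1,2\}$. It represents the function $x+yf_\epsilon$ on $[0,1]$. With $y'=\zeta_\epsilon y$, it has two permitted successors:

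- it may *stay*, and become $(x,y',\epsilon)$;
- it may *cross* the edge labelled $y'$, and become $(x+y',y',2)$ if $\epsilon=1$, or $(x-y',y',1)$ if $\epsilon=2$.

An *orbit* of period $Q$ is a $Q$-periodic sequence of states obeying this rule. Placing the corresponding functions on consecutive unit intervals gives a $Q$-periodic function $g$. By (7), $g\in C^{2k-3}$.

One period of an orbit traces a closed walk in $\mathcal G$. Conversely, every closed walk with $\ell\ge1$ edges is traced by an orbit of period at most $n\ell$. Indeed, at each vertex the required label comes up within $n$ steps.

The *flow* of a walk is its net number of crossings of each oriented edge. A finite family of orbits, with repetitions allowed, is *balanced* if the flows of their walks sum to zero.

**Lemma 3.** *Given a balanced family, let the $\tilde G_j$ be the $Q$ integer shifts of the function of each orbit of period $Q$. Let the $G_j$ be the functions $x+yf_\epsilon$ on $\mathbb R$, one for each occurrence of a state in a period of an orbit. Then the two lists have the same values, up to order, at every point.*

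*Proof.* Let $w(x,y,\epsilon)$ count the occurrences of a state, and put $y'=\zeta_\epsilon y$. Then $w(x,y,\epsilon)$ is the number of stays from this state, plus the number of departures from $(x,\epsilon)$ along the edge labelled $y'$. Likewise, $w(x,y',\epsilon)$ is the same number of stays, plus the number of arrivals along that edge. Balance gives $w(x,y,\epsilon)=w(x,y',\epsilon)$.

The multiset of the $G_j$ is therefore invariant under $s\mapsto s+1$. So is the multiset of the $\tilde G_j$. They agree on $[0,1]$, hence on every unit interval. ∎

All these functions have a common period. The difference $\sum\|G_j\|_*^p-\sum\|\tilde G_j\|_*^p$ is the sum over the orbits of their *gains*
$$\sum_{\text{states in a period}}\|f_\epsilon\|_p^p\ -\ Q\,\|g\|_*^p .$$
We must find a balanced family with positive total gain.

### C.3 Fast orbits have positive gain

For $x_0\in\mathbb C$, consider the orbit that crosses at every step:
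$$(x_0+\rho y,\,y,\,1)\to(x_0+\rho y+\rho^2y,\,\rho^2y,\,2)\to(x_0+\rho^2y,\,\rho y,\,1)\to\cdots$$
Two steps replace $y$ by $\rho y$, so the period is $2n$. In one period, each label is crossed once from side $1$ to side $2$, and once from side $2$ to side $1$. We call these orbits *fast*.

Starting from $y=1$, the function of the orbit is $x_0+g_0$, where $g_0(s+2)=\rho g_0(s)$ and
$$g_0(s)=\rho+f_1(s)\ \text{ on }[0,1],\qquad g_0(s)=\rho(1+\rho)+\rho^2f_2(s-1)\ \text{ on }[1,2].$$
Since $1+\rho=O(1/n)$, fact (D) applies with $r=2k-2$ and $\eta=O(1/n)$. As $(2k-1)p>1$, it gives $\|g_0\|_p^p=O(n^{-p})$. The gain of a fast orbit is thus at least
$$n\|f_1\|_p^p-2n\|g_0\|_p^p\ge n(1-o(1)).$$
We fix $n\geq3$ so that this is at least $1$. Constants may now depend on $k$, $p$ and $n$.

### C.4 The cost of an arbitrary orbit

We claim that the function of any orbit of period $Q$ satisfies
$$\|g\|_*^p\le CQ^{1-p/2}. \tag{8}$$
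Write $g(s)=\sum_tc_te(ts/Q)$. The derivatives of $g$ of orders $1,\dots,2k-1$ do not involve the values $x$. They are therefore bounded on each unit interval, uniformly over all orbits.

For the low frequencies, Parseval's identity for $g'$ gives $\sum|t/Q|^2|c_t|^2\le C$. Since $2p/(2-p)<1$, Hölder's inequality yields
$$\sum_{0<|t|\le Q}|c_t|^p\le C\Big(\sum_{0<|t|\le Q}|Q/t|^{2p/(2-p)}\Big)^{1-p/2}\le CQ^{1-p/2}.$$

For the high frequencies, the distribution $g^{(2k-1)}$ is a bounded function plus Dirac masses of bounded size at the integers. Apply Parseval's identity to the first part and its discrete form to the second. The Fourier coefficients of $g^{(2k-1)}$ then have bounded $\ell^2$ norm on any $Q$ consecutive indices. Hence, for $\ell\ge1$,
$$\sum_{\ell Q<|t|\le(\ell+1)Q}|c_t|^p\le CQ^{1-p/2}\,\ell^{-(2k-1)p}.$$
Summing over $\ell$ proves (8). In particular the Fourier series of $g$ converges absolutely, and the gain of the orbit is at least $-CQ^{2-p/2}$.

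### C.5 Balancing the fast orbits

Let $d=n-1$. Index the basis vectors $\mathbf e_y$ of the grid $\mathbb Z^d$ by $y\in\mu_n\setminus\{1\}$, and put $\mathbf e_1=0$. Send $v\in\mathbb Z^d$ to the vertex $(x,1)$ of $\mathcal G$ with $x=\sum_yv_y(y-1)$. Send the grid edge from $v$ to $v+\mathbf e_y$ to the path
$$(x,1)\to(x+y,2)\to(x+y-1,1).$$
This maps grid flows linearly to flows on $\mathcal G$, and it respects translations.

Crossing label $y$ from side $1$ and returning by label $y'$ has the same flow as the image of the grid steps $+\mathbf e_y,-\mathbf e_{y'}$. A fast orbit uses each label once in each direction. So the flow of a fast orbit through $(0,1)$ is the image of the flow of a *closed* grid walk.

The flow of a closed grid walk is a sum of oriented unit squares: exchange adjacent steps until opposite steps cancel. Let $V$ be the number of squares for our walk.

Now translate the walk by all $v\in\{0,\dots,R-1\}^d$. This gives $R^d$ fast orbits. For each of the $V$ unit squares, the $R^d$ translates add up to $R^{d-2}$ boundaries of $R\times R$ squares, because interior edges cancel.

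Reverse these $VR^{d-2}$ boundaries and map them to $\mathcal G$. Each becomes a closed walk with $8R$ edges, which is traced by an orbit of period at most $8nR$. Together with the fast orbits, these orbits form a balanced family. Its total gain is at least
$$R^d-CVR^{d-2}(8nR)^{2-p/2}=R^d\big(1-O(R^{-p/2})\big),$$
which is positive for large $R$. Lemmata 3 and 2 complete the proof. ∎

## Appendix D. Proof of Corollary 1 and Propositions 2 and 3

### D.1 Proof of Corollary 1

Given Theorems 1 and 2, it remains to show that $k^*(p)\ge1$ for $0<p<2$. Parseval's identity and concavity give
$$\|\tilde a_{ij}\|_p^p\ge\|\tilde a_{ij}\|_2^p\ge\frac1L\sum_\omega|\mathbf F\tilde a_{ij}[\omega]|^p .$$
The sum of the right-hand sides over $i,j$ is unchanged by rearrangement. It equals $\|\mathbf A\|_p^p$ when the filters of $\mathbf A$ are $1$-sparse. So $\|\tilde{\mathbf A}\|_p\ge\|\mathbf A\|_p$, and equality forces every $\tilde a_{ij}$ to be $1$-sparse.

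In that case, counting the nonzero responses at $\omega=0$ gives $\|\tilde{\mathbf A}\|_0=\|\mathbf A\|_0$. By [1, Theorem 2], $\tilde{\mathbf A}$ is then a global permutation of $\mathbf A$ for every prime $L\ge1/\alpha(N)$. ∎

### D.2 Proof of Proposition 2

Let $D(\theta)=\cos^m\theta$ and $G=D\cdot\operatorname{sign}(\cos\theta)$, and let $H$ be a partial Fourier sum of $G$. We apply Lemma 2 to the pair $H\pm D$, rearranged into $H\pm G$. The frequencies of $D$ have the parity of $m$, and those of $G$ have the opposite parity. The required inequality is therefore
$$2^p\|H\|_p^p+2\|G-H\|_p^p<2\|H\|_p^p+2\|D\|_p^p. \tag{9}$$

**(a)** Let $K=\lceil3/p\rceil$ and $m=K-1$, and let $H$ retain the frequencies $|t|\le m+3$. Then $H\pm D$ has at most $2K+3$ terms. The $K$ coefficients of $D$ are at least $2^{-m}$, so $\|D\|_p^p\ge K2^{-mp}$.

The operator $\prod_{j=0}^m(\partial_\theta-\mathrm i(2j-m))$ annihilates $D$. It maps $G$ to two Dirac masses per period, each of modulus $2\,m!$. For $|t|=m+1+2r$ with $r\ge2$, the coefficient $g_t$ of $G$ thus satisfies
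$$|g_t|<\frac{m!}{\prod_{j=0}^m(2r+1+2j)}\le2^{-m}\binom{r+m}{K}^{-1}\le2^{-m}\Big(\frac K{r+m}\Big)^K .$$
Since $Kp\ge3$,
$$\|G-H\|_p^p<2\cdot2^{-mp}\sum_{l>K}(K/l)^3\le K2^{-mp}\le\|D\|_p^p .$$
As $2^p\le2$, this gives (9).

**(b)** Take $m=1$ and $H=2/\pi$. The other coefficients of $|\cos\theta|$ have modulus $2/(\pi(4j^2-1))$ at $t=\pm2j$. So (9) reads $\Psi(p)>0$, where
$$\Psi(p)=1+2(\pi/4)^p-\tfrac12\,2^p-2\sum_{j\ge1}(4j^2-1)^{-p}.$$
We have $\Psi(1)=\pi/2-1$, and $\Psi(2)=0$ by Parseval's identity.

Let $\beta_1+\beta_2x$ be the line through the graph of $x^{p-1}$ at $x=1/2$ and $x=3/2$. Strict concavity gives $\beta_1>0$. It also gives $x^p\ge\beta_1x+\beta_2x^2$ at $x=1$ and $x=\pi/4$, and the reverse inequality at $x=2$ and for $0<x\le1/3$. Hence
$$\Psi(p)\ge\beta_1\Psi(1)+\beta_2\Psi(2)>0 .$$

Finally, the swapped frequencies form an arc. The inverse transform of its indicator is $O(1/(1+|t|))$ for $|t|\le L/2$, so it is bounded in $\ell^p$ uniformly in $L$. Thus $\|\tilde{\mathbf A}\|_p$ is a Lipschitz function of the six tap values, uniformly in $L$. The strict inequality therefore persists in a fixed neighbourhood. ∎

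### D.3 Proof of Proposition 3

We use Nazarov's form of Turán's lemma [9]. If $P(\theta)=\sum_{j=1}^sc_je(n_j\theta)$ has distinct integer frequencies and $E\subset\mathbb R/\mathbb Z$ has measure $|E|>0$, then
$$\sum_j|c_j|\le(14/|E|)^{s-1}\sup_E|P| .$$

Put $s=4k$ and $B=(N+1)^2$. By (2) and (3), it suffices to show that $\|u\|_p^p>2k$ whenever $\|u\|_\infty=1$ and $\mathbf Fu$ has at least $4L/B$ zeros. Let $\Gamma$ index the $s$ largest entries of $u$, and let $\eta=\sum_{t\notin\Gamma}|u[t]|$.

Since $L>B^s$, the pigeonhole principle gives $h\not\equiv0 \pmod L$ such that each $ht$, $t\in\Gamma$, has a representative $n_t$ with $|n_t|<L/B$. As $L$ is prime, the $n_t$ are distinct. For the same reason, $P(\theta)=\sum_{t\in\Gamma}u[t]e(n_t\theta)$ satisfies $|P|\le\eta$ at $4L/B$ or more of the points $\omega/L$.

The degree of $|P|^2$ is below $2L/B$. So $E=\{|P|\le\eta\}$ is the whole circle, or a union of at most $2L/B$ arcs, possibly reduced to points. Counting grid points gives $|E|\ge2/B$. Nazarov's inequality then yields
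$$\eta\ge\eta_0:=(7B)^{1-s}.$$

If all entries on $\Gamma$ have modulus at least $\eta_0/s$, then $\|u\|_p^p\ge s(\eta_0/s)^p$. Otherwise all entries off $\Gamma$ have modulus below $\eta_0/s$. In that case $\|u\|_p^p\ge(\eta_0/s)^{p-1}\eta_0$, which is the same bound. Finally,
$$s/\eta_0<(16B)^s=(4N+4)^{8k}\le2^{1/p},$$
so $\|u\|_p^p>s/2=2k$. ∎
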